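# Design-adaptive Linear Smoothers in Additive and Interaction Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function on $[0,1]^p$ is assumed to be a sum of functions of $q<p$ covariates, each in a known Hölder ball of smoothness $\beta$. For uncorrelated errors with a known variance bound, we show that a linear smoother attains the $q$-dimensional pointwise rate, up to a factor $n^{o(1)}$, with no condition on the design. Its maximal mean squared error at a point, averaged over the design, is at most $n^{-2\beta/(2\beta+q)+o(1)}$, uniformly over all fixed and i.i.d. random designs. For $\beta=2$ this gives $n^{-4/5+o(1)}$ in additive models and $n^{-2/3+o(1)}$ in two-term interaction models. The extra factor cannot in general be logarithmic: if $p\ge 3q$ and the errors are normal, there are designs on which every estimator loses a factor $\exp(c\sqrt{\log n})$. The main tool is a theorem on linear relations among sparse vectors.

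*Key words and phrases.* Additive models; backfitting; concurvity; design-adaptive methods; interaction models; linear smoothers; pointwise minimax risk.

## 1 Introduction

We study whether a low-dimensional model removes the curse of dimensionality at individual points when nothing is assumed about the design.

Fan and Gijbels (1991) argued for the local linear smoother on two grounds. It is asymptotically the best linear smoother for the maximal mean squared error at a point, and it adapts to fixed, random and highly clustered designs; see also Fan (1992). They then used it as a building block for additive and two-term interaction models. It is natural to ask whether any smoother for those models keeps both virtues.

The difficulty is dependence among the covariates. The design may lie near a curve, a surface or a fractal, and large components may nearly cancel on it. This is the concurvity of Buja, Hastie and Tibshirani (1989). The classical pointwise theory of additive models excludes it by assumption.

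We determine the optimal exponent without such assumptions. If the components depend on $q$ covariates and have smoothness $\beta$, then in any design, of any size, at most $\delta^{-2-q/\beta-o(1)}$ points cannot be estimated to accuracy $\delta$. This is the exponent of ordinary $q$-dimensional regression. It is attained by a linear smoother whose weights solve a convex program. The result concerns the regression function itself, since the components need not be identifiable.

Dependence nevertheless has a price. In additive models with three or more covariates, some designs force every estimator to lose more than any power of $\log n$.

Section 2 presents the smoother and its risk. Section 3 gives the lower bound. Section 4 states the theorem on sparse vectors which underlies the upper bounds. Open questions are listed in Section 5, and the proofs are collected in Section 6.

## 2 Design-adaptive Linear Smoothers

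### 2.1 The Model and the Smoother

Fix integers $1\le q<p$ and positive numbers $\beta,B,\sigma$. Put $d=\lceil\beta\rceil-1$. Let $\mathcal C$ be the class of functions

$$m(x)=\sum_{J\subset\{1,\dots,p\},\ |J|=q}m_J(x_J),\qquad x\in[0,1]^p, \tag{2.1}$$

where the partial derivatives of $m_J$ of orders $0,\dots,d$ are bounded by $B$, and those of order $d$ are Hölder continuous with exponent $\beta-d$ and constant $B$ for the maximum norm. The case $q=1$ is the additive model and $q=2$ is the two-term interaction model. Write

$$\alpha=\frac{2\beta}{2\beta+q},\qquad s=\binom pq\binom{d+q}{q}.$$

We observe

$$Y_j=m(x_j)+\varepsilon_j,\qquad j=1,\dots,n, \tag{2.2}$$

where the errors are uncorrelated, with mean zero and variances at most $\sigma^2$. The points $x_j\in[0,1]^p$ are arbitrary and may be repeated.

For an integer $u\ge1$, partition $[0,1]^q$ into $u^q$ equal cubes $Q$ with centers $z_Q$. Let $a_u(x)$ be the vector with entries

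$$(x_J-z_Q)^\gamma\,1\{x_J\in Q\},$$

indexed by $J$, $Q$ and the multi-indices $|\gamma|\le d$. It belongs to $[-1,1]^{su^q}$ and has at most $s$ nonzero entries. By Taylor's theorem, each $m\in\mathcal C$ is uniformly within $B_1u^{-\beta}$ of a function $\langle\xi,a_u(\cdot)\rangle$ with $\|\xi\|_\infty\le B$, where $B_1=\binom pq Bq^d/d!$. Hence the absolute bias of $\sum_jw_jY_j$ as an estimator of $m(x)$ is at most

$$b(x;u,w)=B_1u^{-\beta}(1+\|w\|_1)+B\Big\|a_u(x)-\sum_jw_ja_u(x_j)\Big\|_1 . \tag{2.3}$$

Define

$$r(x)=\min_{1\le u\le n}\ \min_{w\in\mathbb R^n}\ \big\{b(x;u,w)^2+\sigma^2\|w\|_2^2\big\}, \tag{2.4}$$

and let $\hat m(x)=\sum_jw_jY_j$ use the minimizing weights, with the smallest minimizing $u$. For each $u$, (2.4) is a convex quadratic program of size polynomial in $n$. By construction,

$$\sup_{m\in\mathcal C}E\{\hat m(x)-m(x)\}^2\le r(x). \tag{2.5}$$

Choosing weights by minimizing a risk bound is a classical idea; see Sacks and Ylvisaker (1978), Donoho (1994), and Armstrong and Kolesár (2018). Our task is to bound the value of the program.

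### 2.2 Sampling Properties

For $n\ge2$, let $r_{-i}$ be the value of (2.4) at $x_i$, computed from the other $n-1$ design points. Clearly $r(x_i)\le r_{-i}$.

**Theorem 1.** *There is a constant $C=C(p,q,\beta,B,\sigma)$ such that, for every design and every $1\le k\le n$, the $k$th largest of $r_{-1},\dots,r_{-n}$ is at most*

$$\Psi(k)=C\,k^{-\alpha}\exp\big\{C(\log k)^{1-1/(6s)}\big\}. \tag{2.6}$$

The bound does not involve $n$. Some exceptional points must be allowed, since a design point can be far from all others in every coordinate.

**Theorem 2.** *(i) For every fixed design,*

$$\frac1n\sum_{i=1}^n\ \sup_{m\in\mathcal C}E\{\hat m(x_i)-m(x_i)\}^2\le\frac{\Psi(n)}{1-\alpha}.$$

*(ii) Let $X_0,X_1,\dots,X_n$ be i.i.d. from any distribution on $[0,1]^p$, and suppose that (2.2) holds conditionally on them, with design $X_1,\dots,X_n$. Then the bound $r(X_0)$ on the maximal conditional mean squared error at the new point satisfies*

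$$E\,r(X_0)\le\frac{\Psi(n+1)}{1-\alpha},\qquad P\{r(X_0)>\Psi(k)\}\le\frac{k-1}{n+1}\quad(1\le k\le n+1).$$

For independent normal errors, the interval $\hat m(x)\pm\{(1+z^2)r(x)\}^{1/2}$ covers $m(x)$ with probability at least $P\{|N(0,1)|\le z\}$, for every $x$ and every $m\in\mathcal C$. This follows from (2.4) and the Cauchy–Schwarz inequality. By Theorem 2, its average length is at most $n^{-\alpha/2+o(1)}$ under every design.

The position of the supremum in Theorem 2 matters. With the supremum outside the average, the rate $n^{-\alpha}$ is due to Stone (1985, 1994) for regular designs, and least squares attains it for arbitrary fixed designs (see Györfi, Kohler, Krzyżak and Walk (2002), Chapter 11). Recent results on prediction and component recovery under dependent designs are given by Ferrere, Gamboa and Loubes (2026). A global bound does not identify the points at which an estimate is reliable, because those points may change with $m$.

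Pointwise results for additive models include Opsomer and Ruppert (1997), Fan, Härdle and Mammen (1998), Mammen, Linton and Nielsen (1999), and Horowitz, Klemelä and Mammen (2006). They are more precise than ours, but require regular design densities and identifiable components. Gaïffas (2005) treats degenerate designs with one covariate.

We know of two standard ways to obtain pointwise bounds with no condition on the design. Ignoring the structure (2.1) gives $n^{-2\beta/(2\beta+p)}$. For integer $\beta>q/2$, the leverage bound for Sobolev-penalized least squares gives $n^{-1+q/(2\beta)}$. Theorem 2 improves on both by a power of $n$.

**Example 1.** (*Additive model*). For $\beta=2$ and $q=1$ the rate is $n^{-4/5+o(1)}$, for every fixed $p$. The leverage bound gives $n^{-3/4}$.

**Example 2.** (*Two-term interaction model*). For $\beta=2$ and $q=2$ the rate is $n^{-2/3+o(1)}$. The leverage bound gives $n^{-1/2}$.

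**Example 3.** (*Discrete responses*). The variances may depend on $m$. Thus binary and Poisson responses with mean function in $\mathcal C$ are covered, with $\sigma^2=1/4$ and $\sigma^2=\binom pqB$ respectively.

### 2.3 A Robust Version

The proof of Theorem 1 produces many predictions of $m(x_i)$ from disjoint groups of observations. Combining them by Huber's estimator accommodates Cauchy-type errors.

**Theorem 3.** *Suppose instead that the errors are independent and symmetric about zero, with $P(|\varepsilon_j|>t)\le\sigma/t$ for all $t>0$. After enlarging $C$ in (2.6), the following holds for every design and every $k\le n$. For all but at most $k-1$ indices $i$, some estimator of $m(x_i)$ has mean squared error at most $\Psi(k)$, uniformly over $\mathcal C$ and over these error distributions.*

## 3 The Price of Arbitrary Designs

The exponent $\alpha$ cannot be improved even for a uniform design (Stone (1980)). We now show that for $p\ge3q$ a factor of the type appearing in (2.6) is also necessary.

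Let the errors be i.i.d. $N(0,\sigma^2)$, independent of the design. Put

$$R_n(x)=\inf_{\hat T}\sup_{m\in\mathcal C}E\{\hat T-m(x)\}^2,$$

where the infimum is over all estimators, linear or not.

**Theorem 4.** *Let $p\ge3q$. There is $c>0$ with the following properties.*

*(i) For every large $n$ there is a fixed design such that, at every design point $x$,*

$$R_n(x)\ge n^{-\alpha}\exp(c\sqrt{\log n}). \tag{3.1}$$

*(ii) There is a single design density such that, for every large $n$, the i.i.d. random design satisfies (3.1) on a set of design probability at least $c(\log n)^{-2}$.*

Thus, for $p\ge3q$, the design average of $n^\alpha R_n$ under the least favorable design lies between $\exp\{c(\log n)^{1/2}\}$ and $\exp\{C(\log n)^{1-1/(6s)}\}$, for suitable constants.

Some restriction on $p$ is needed. If $p=2$, $q=1$ and $\beta\le1$, then Theorem 1 holds with

$$\Psi(k)=Ck^{-\alpha}\log^2(2k). \tag{3.2}$$

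For Lipschitz components, the loss therefore ceases to be polylogarithmic exactly at three covariates.

## 4 Linear Relations among Sparse Vectors

In view of (2.3), we need to express one vector $a_u(x_i)$ through the others, with weights whose absolute sum is small. Sparsity alone makes this possible.

**Theorem 5.** *Let $s\ge2$ be an integer, let $A>0$, and put $\Lambda(N)=\exp\{(\log N)^{1-1/(6s)}\}$. Let $N\ge N_0(s,A)$ and $K\le N/\Lambda(N)$. If $a_1,\dots,a_N\in[-1,1]^K$ each have at most $s$ nonzero entries, then there are an index $i$ and weights $w_j$, $j\ne i$, such that*

$$\sum_{j\ne i}|w_j|\le\Lambda(N),\qquad\Big\|a_i-\sum_{j\ne i}w_ja_j\Big\|_1\le N^{-A}. \tag{4.1}$$

Without sparsity the conclusion fails. There are $K^2$ vectors in $\{-1,1\}^K$ with pairwise inner products $O(\sqrt{K\log K})$, and for them the weights must have absolute sum at least of order $\sqrt{K/\log K}$. This is the familiar amplification of approximation error in linear models; see Lattimore, Szepesvári and Weisz (2020).

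For incidence vectors of a bipartite graph, (4.1) follows from the existence of short cycles. Schild, Rao and Srivastava (2018) proved a related polylogarithmic bound for least squares weights on graphs. The hypergraph analogue of the short cycle bound (Guruswami, Kothari and Manohar (2022)) gives relations modulo two with polylogarithmically many terms, but needs about $K^{s/2}$ vectors. Theorem 5 needs only $K^{1+o(1)}$ vectors, and allows many small weights.

The proof is a backfitting argument. We first select a subset on which groups of observations overlap in a well-spread way. There, smoothing one component along another produces a small error plus a function which is low-dimensional on larger groups. We add that function to the model as a new component. The hierarchy of new components ends after $s$ levels, and a nested schedule removes them all while using the expensive smoothers rarely.

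Several ingredients are borrowed. Selecting an extremal subset is a standard device in graph theory. The passage from expansion of small sets to few large singular values follows the idea of Arora, Barak and Steurer (2015). Lemma 3 uses classical interpolation at points of maximal determinant. The function on a tree in Lemma 4 is of the kind used by Koetter and Vontobel (2003) and Guruswami, Manohar and Mosheiff (2022).

## 5 Concluding Remarks

Additive and interaction models keep their low-dimensional pointwise exponent at most points of every design, and a linear smoother suffices to attain it. Our constants are large. In a given sample one should use the computable bound $r(x)$ rather than (2.6).

The following questions are not settled here:

- the correct power of $\log n$ in the exponential factor;
- whether the loss is polylogarithmic for two covariates and $\beta>1$;
- whether the same exponent holds for conditional quantiles with asymmetric, heteroscedastic errors.

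## 6 Proofs

Three lemmas prepare the proof of Theorem 5. Until the end of that proof, $N$ is large in terms of $s$ and $A$, and

$$L=\log N,\qquad \ell=\lfloor L^{1/(6s-4)}\rfloor,\qquad M=2^s,\qquad R_0=2^{\ell^2}.$$

Note that $\log L=o(\ell)$, $\ell^2=o(\sqrt L)$ and $L/\ell=o(\log\Lambda(N))$. The letters $S,T$ denote nonempty subsets of $\{1,\dots,s\}$. For $x\in\{1,\dots,N\}$ write

$$a_x=\sum_{j=1}^sc_j(x)\,e_{\pi_j(x)},\qquad|c_j(x)|\le1,$$

where $e_1,\dots,e_K$ are the coordinate vectors. Inequalities between matrices are entrywise, with missing rows and columns filled by zeros.

**Lemma 1.** *There are a nonempty set $\Omega\subset\{1,\dots,N\}$, partitions $\mathcal Q_S$ of $\Omega$ and numbers $D_S\in[N^{1/\ell},N]$ with the following properties.*

*(a) The map $\pi_j$ is constant on the cells of $\mathcal Q_{\{j\}}$, and $\mathcal Q_S$ refines $\mathcal Q_T$ when $S\subset T$.*

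*(b) The partition $\mathcal Q_S$ has at most $2R_0|\Omega|/D_S$ cells, each with at most $D_S$ points.*

*(c) Let $E_S(x,y)=1/D_S$ if $x,y$ lie in the same cell of $\mathcal Q_S$, and $E_S(x,y)=0$ otherwise. For all $S,T$, every power of two $R\ge R_0$, and every $v\ge0$,*

$$\|E_SE_Tv\|_2^2\le2R^{-1/(4\ell)}\|v\|_2^2+\frac{4R}{D_{S\cup T}}\|v\|_1^2. \tag{6.1}$$

By (b), each $E_S$ is a symmetric contraction for the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

**Proof.** For a nonempty set $X$, join $x,y\in X$ if $\pi_j(x)=\pi_j(y)$ for some $j\in S$. Call the connected components the $S$-components of $X$, and let $D_S(X)$ be their largest size. Choose $\Omega_1$ to maximize

$$|X|\prod_SD_S(X)^{-1/\ell}.$$

Let $\mathcal Q_S$ consist of the $S$-components of $\Omega_1$, and put $D_S=D_S(\Omega_1)$. Property (a) is clear. Comparison with the full set gives $|\Omega_1|\ge N^{1-M/\ell}$. Hence $D_S\ge|\Omega_1|/K\ge\Lambda(N)N^{-M/\ell}\ge N^{1/\ell}$. Since each $D_S(X)$ increases with $X$, maximality also gives

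$$|X|\le|\Omega_1|\,\{D_S(X)/D_S\}^{1/\ell}\qquad(X\subset\Omega_1). \tag{6.2}$$

We delete points in two stages. First, for every $S$, delete the cells of $\mathcal Q_S$ which have fewer than $D_S/R_0$ points in $\Omega_1$. By (6.2), this removes at most $M2^{-\ell}|\Omega_1|$ points. At most $R_0|\Omega_1|/D_S$ cells of $\mathcal Q_S$ remain.

Second, fix $S,T,R$, and put $U=S\cup T$ and $\eta=R^{-1/(2\ell)}$. For collections $\mathcal A\subset\mathcal Q_S$ and $\mathcal B\subset\mathcal Q_T$, define their volume as $|\mathcal A|D_S+|\mathcal B|D_T$. Let $I(\mathcal A,\mathcal B)$ be the set of remaining points lying both in a cell of $\mathcal A$ and in a cell of $\mathcal B$. We shall arrange that

$$|I(\mathcal A,\mathcal B)|\le\eta\cdot\text{volume}\quad\text{whenever the volume is at most }D_U/R. \tag{6.3}$$

While some pair violates (6.3), record its set $I(\mathcal A,\mathcal B)$ and delete all points in its cells. A set recorded later avoids these cells, so it is not joined to an earlier one through any $\pi_j$ with $j\in U$. The union of the recorded sets therefore has $U$-components of size at most $D_U/R$. By (6.2), it has at most $R^{-1/\ell}|\Omega_1|$ points. The number of points deleted is at most $1/\eta$ times this, that is, $R^{-1/(2\ell)}|\Omega_1|$.

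Do this for all $S,T,R$; nothing needs deleting when $R>N$. Further deletions preserve (6.3). The fraction deleted in the second stage is at most

$$M^2\sum_{i\ge\ell^2}2^{-i/(2\ell)}=O(\ell2^{-\ell/2}).$$

Let $\Omega$ be what remains, and restrict the partitions to it. Then $|\Omega|\ge|\Omega_1|/2$, which gives (b).

For (c), take $v,v'\ge0$, not both zero. Put $\phi=E_Sv'$, $\psi=E_Tv$ and $F=\|v\|_2^2+\|v'\|_2^2$. The values $\phi_Q$ of $\phi$ on the cells of $\mathcal Q_S$ satisfy

$$D_S\sum_Q\phi_Q=\|v'\|_1,\qquad D_S\sum_Q\phi_Q^2\le\|v'\|_2^2,$$

and similarly for $\psi$. Let $t=R(\|v\|_1+\|v'\|_1)/D_U$, $\phi_1=\phi1\{\phi>t\}$ and $\psi_1=\psi1\{\psi>t\}$. The cells supporting $\phi_1$ and $\psi_1$ have total volume at most $D_U/R$. Integrating (6.3) over the level sets of $\phi_1^2$ and $\psi_1^2$ gives

$$\sum_x\min(\phi_1,\psi_1)^2\le\eta F.$$

Also $\sum_x\max(\phi_1,\psi_1)^2\le F$, so $\langle\phi_1,\psi_1\rangle\le\sqrt\eta\,F$ by the Cauchy–Schwarz inequality. Since $\phi\psi\le\phi_1\psi_1+t(\phi+\psi)$,

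$$\langle v',E_SE_Tv\rangle\le\sqrt\eta\,F+R(\|v\|_1+\|v'\|_1)^2/D_U.$$

Taking $v'=E_SE_Tv$ proves (6.1). □

A linear space of functions on $X\subset\Omega$ is called *$S$-local of rank at most $\omega$* if it is a direct sum, over $Q\in\mathcal Q_S$, of spaces of dimension at most $\omega$ supported on $Q\cap X$. Restriction to a subset preserves this property. A sum of $S$-local spaces is $S$-local, with rank at most the sum of the ranks.

**Lemma 2.** *Let $|H|\le\kappa E_SE_T$, let $0<\theta\le1\le\kappa$, and put $h=\lceil8\ell\log L\rceil$. The range of $H$ contains an $(S\cup T)$-local space $W$ of rank at most $R_0^2(\kappa/\theta)^{4h}$ whose orthogonal projection $P_W$ satisfies*

$$\|(I-P_W)Hf\|_2\le\theta\|f\|_2\quad\text{for all }f.$$

**Proof.** Put $U=S\cup T$ and $G=E_SE_T$. Start from the unit mass $\delta_x$ at a point $x$, and apply $G$ and $G^{\top}=E_TE_S$ alternately. The resulting vectors $v$ are nonnegative with $\|v\|_1\le1$. The quantity $\rho=D_U\|v\|_2^2$ never increases, and initially $\rho\le N$.

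If $\rho\ge R_0^2$, use (6.1) with $R\in[\sqrt\rho,2\sqrt\rho)$. The next value of $\rho$ is at most

$$2\rho^{1-1/(8\ell)}+8\sqrt\rho\le\rho^{1-1/(16\ell)},$$

because $\rho^{1/(16\ell)}\ge2^{\ell/8}\ge10$. Since $L\{1-1/(16\ell)\}^{2h}\le1$, we have $\rho\le R_0^2$ after $2h$ applications.

The matrix $H$ is block diagonal with respect to $\mathcal Q_U$. The singular values $\lambda_i$ of its block on a cell $Q$ satisfy

$$\sum_i\lambda_i^{4h}=\sum_{x\in Q}\|(H^\top H)^h\delta_x\|_2^2\le\kappa^{4h}\sum_{x\in Q}\|(G^\top G)^h\delta_x\|_2^2\le\kappa^{4h}R_0^2.$$

Let $W$ be spanned by the left singular vectors, in all blocks, with $\lambda_i>\theta$. □

**Lemma 3.** *Let $V$ be $S$-local of rank at most $\omega$ on $X$, and let $1\le\kappa\le D_S$. One can delete at most $4R_0\omega|\Omega|/\kappa$ points, leaving a set $X'$, and find a linear map $\Pi:\mathbb R^X\to V|_{X'}$ such that:*

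- *$\Pi f$ depends only on the values of $f$ at the deleted points;*
- *$|\Pi|\le\kappa E_S$;*
- *$\Pi f=f|_{X'}$ for $f\in V$.*

**Proof.** Work in one cell. Choose a basis for the restriction of $V$ to the remaining points of that cell, and choose interpolation points which maximize the absolute determinant of the basis. There are at most $\omega$ such points, and none if the restriction is zero. By Cramer's rule, the Lagrange functions are bounded by one on the remaining points. Delete the interpolation points.

Repeat this $\nu=\lceil D_S/\kappa\rceil$ times, and let $\Pi$ be the average of the $\nu$ interpolation operators, restricted to the points left at the end. They use disjoint sets of points, so the entries of $\Pi$ are at most $1/\nu$ in absolute value. At most $2\omega D_S/\kappa$ points are deleted from each cell. Now use Lemma 1(b). □

**Proof of Theorem 5.** For $1\le j\le s$, put

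$$\kappa_j=\exp(\sqrt L\,\ell^{3j-3}),\qquad\theta_j=\kappa_j^{-\ell}.$$

Then $\theta_s\ge1/N$ and $\kappa_s\le N^{1/\ell}\le D_S$ for all $S$. For $j<s$, we have $\theta_{j+1}=\theta_j^{t_j}$ with $t_j=\ell^3$. Let $t_s$ be the least integer for which $\theta_{s+1}:=\theta_s^{t_s}\le N^{-A-1}$. Then $\theta_{s+1}\ge N^{-A-2}$.

We maintain a set $X\subset\Omega$, a $T$-local space $V_T$ on $X$ for each $T$, and a function

$$g=\sum_Tf_T,\qquad f_T\in V_T.$$

Initially $X=\Omega$ and $g(x)=\langle\xi,a_x\rangle$, where $\xi\in[-1,1]^K$ is arbitrary. The space $V_{\{j\}}$ is spanned by the restrictions of $c_j$ to the cells of $\mathcal Q_{\{j\}}$, and $f_{\{j\}}(x)=\xi_{\pi_j(x)}c_j(x)$. All other spaces are zero. The sets, spaces and matrices constructed below do not depend on $\xi$.

*A step of level $i$.* Apply Lemma 3 to each $V_T$, with $\kappa=\kappa_{|T|}$. Let $X'$ consist of the points deleted by none of these applications. Restricting the rows gives maps $\Pi'_T:\mathbb R^X\to\mathbb R^{X'}$ with $\Pi_T'f_T=f_T|_{X'}$.

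Next apply Lemma 3 to each $V_S|_{X'}$ with $|S|=i$, using $\kappa=\kappa_i$. This leaves a set $X''$ and gives maps $\Pi_S:\mathbb R^{X'}\to V_S|_{X''}$. Replace $X$ by $X''$, and replace $g$ by

$$g-\sum_{|S|=i}\Pi_Sg=\sum_{|T|\ne i}f_T-\sum_{|S|=i}\ \sum_{T\ne S}\Pi_Sf_T. \tag{6.4}$$

Restrictions are understood. Each term of the double sum has norm at most $\kappa_i\|f_T\|_2$. We assign it to the new components as follows.

1. If $|T|<i$, assign it to component $S$.
2. If $S\subsetneq T$, assign it to component $T$, and add $\Pi_SV_T$ to $V_T$. By Lemma 1(a), the added space is $T$-local, with rank at most that of $V_T$.
3. Otherwise $|T|\ge i$ and $|S\cup T|>|T|$. Apply Lemma 2 to $H=\Pi_S\Pi'_T$, with $\kappa=\kappa_{|T|}^2$ and $\theta=\theta_{|T|}$. Note that $Hf_T=\Pi_Sf_T$. Add $W$ to $V_{S\cup T}$ and assign $P_W\Pi_Sf_T$ to component $S\cup T$. The remainder lies in the range of $H$, hence in $V_S|_{X''}$. Assign it to component $S$. Its norm is at most $\theta_{|T|}\|f_T\|_2$.

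Write $z_j=\sum_{|T|=j}\|f_T\|_2$ and $Z_j=z_1+\dots+z_j$, with $Z_0=0$. The new values satisfy

$$
\begin{aligned}
z_j'&\le z_j &&(j<i),\\
z_i'&\le M\kappa_iZ_{i-1}+M\sum_{j\ge i}\theta_jz_j,\\
z_j'&\le2M\kappa_iZ_j &&(j>i).
\end{aligned} \tag{6.5}
$$

*The schedule.* Let $\mathcal T_0$ be empty. Let $\mathcal T_i$ consist of $t_i$ rounds, each made of $\mathcal T_{i-1}$ followed by one step of level $i$. We run $\mathcal T_s$. The number of its steps of level $j$ is

$$t_j\cdots t_s=\frac{\log\theta_{s+1}}{\log\theta_j}\le\frac{(A+2)L}{\ell\log\kappa_j}.$$

Thus the total number of steps is $n_*=O(\sqrt L/\ell)$. Give a step of level $j$ the cost $\kappa_j^2$, and let $\Gamma_i$ be the product of the costs in $\mathcal T_i$. Then

$$\log\Gamma_s\le2s(A+2)L/\ell,\qquad\text{so}\qquad\Gamma_s\le\Lambda(N). \tag{6.6}$$

*Some point survives.* The spaces with $|T|=1$ are never enlarged. For $|T|=j\ge2$, a step replaces $V_T$ by a sum of at most $M$ spaces of no larger rank and at most $M^2$ spaces from Lemma 2. Each of the latter has rank at most

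$$R_0^2(\kappa_{j-1}^2/\theta_{j-1})^{4h}=\exp\{O(\ell^2\log L\,\log\kappa_{j-1})\}=\kappa_j^{o(1)}.$$

Also $M^{n_*}=\kappa_1^{o(1)}$. Hence $V_T$ has rank at most $\kappa_{|T|}^{1/2}$ throughout. Lemma 3 is used at most $2Mn_*$ times, so the fraction of $\Omega$ deleted is at most $8Mn_*R_0\kappa_1^{-1/2}=o(1)$.

*The residual becomes small.* For $1\le i\le s+1$, define

$$\Phi_i=\sum_{j=1}^s\min(\theta_i,\theta_j)\,z_j.$$

These weights are nonincreasing in $j$, are at most $\theta_i$, and satisfy $\theta_i\theta_j\le\min(\theta_i,\theta_j)$. Therefore (6.5) shows that a step of level $l$ multiplies each $\Phi_i$ by at most $1+2sM\kappa_l\le\kappa_l^2$.

We claim that, from any starting state, running $\mathcal T_i$ gives

$$Z_i^{\rm end}\le\Gamma_i\,\Phi_{i+1}^{\rm start}. \tag{6.7}$$

This is trivial for $i=0$. Assume it for $i-1$, and put $\gamma=\Gamma_{i-1}\kappa_i^2$, so that $\Gamma_i=\gamma^{t_i}$.

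Consider one round of $\mathcal T_i$. After its copy of $\mathcal T_{i-1}$, both $Z_{i-1}$ and $\Phi_i$ are at most $\Gamma_{i-1}$ times the value of $\Phi_i$ at the start of the round. By (6.5), the round ends with

$$Z_i'\le(1+M\kappa_i+M)\Gamma_{i-1}\Phi_i\le\frac\gamma3(\theta_iZ_i+\Phi_{i+1}),\qquad\Phi_{i+1}'\le\gamma\Phi_{i+1},$$

where unprimed quantities refer to the start of the round.

Let $y_t$ be $\g^{-t}$ times the value of $Z_i$ after $t$ rounds, where $\g=\gamma$. Then $y_t\le(\theta_iy_{t-1}+\Phi_{i+1}^{\rm start})/3$. Consequently

$$y_{t_i}\le\tfrac13\theta_{i+1}y_0+\tfrac12\Phi_{i+1}^{\rm start}\le\Phi_{i+1}^{\rm start}.$$

This proves (6.7).

Initially $Z_s\le s\sqrt N$. By (6.6) and (6.7), at every surviving point $x$ the final function satisfies

$$|g(x)|\le\Gamma_s\theta_{s+1}s\sqrt N\le N^{-A}.$$

Each step (6.4) subtracts a combination of values at points deleted in that step, and has maximal absolute row sum at most $1+M\kappa_i\le\kappa_i^2$. Hence the final value is

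$$g(x)=\Big\langle\xi,\ a_x-\sum_{y\text{ deleted}}w_ya_y\Big\rangle,\qquad\sum_y|w_y|\le\Gamma_s,$$

with weights independent of $\xi$. Taking the supremum over $\xi\in[-1,1]^K$ gives (4.1). □

**Proof of Theorem 1.** It suffices to show that every set $I$ of $k$ indices contains an $i$ with $r_{-i}\le\Psi(k)$. Taking $u=1$ and $w=0$ bounds (2.4) by a constant, so we may assume that $k$ is large. Put

$$N=\lfloor k^{1-\alpha}\rfloor,\qquad\Lambda=\Lambda(N),\qquad u=\lfloor\{N/(s\Lambda)\}^{1/q}\rfloor,\qquad A=\beta/q.$$

Say that $G\subset I\setminus\{i\}$ *predicts* $i$ if (4.1) holds for the vectors $a_u(x_j)$, with weights supported on $G$.

In any set of $2N$ indices, fewer than $N$ are not predicted by the others. Otherwise Theorem 5, applied to $N$ of these, would give a contradiction. By averaging, some $i\in I$ is predicted with probability at least $1/2$ by a uniformly chosen subset of $I\setminus\{i\}$ of size $2N-1$. Draw $\lfloor k/(2N)\rfloor$ disjoint subsets of this size at random. In some outcome, a number $\nu\ge k/(8N)$ of them predict $i$.

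For each of the corresponding weight vectors, (2.3) is at most

$$b_*=B_1u^{-\beta}(1+\Lambda)+BN^{-\beta/q}=O(\Lambda^{1+\beta/q}k^{-\alpha/2}).$$

By convexity, their average $w$ satisfies the same bound. Since their supports are disjoint, $\|w\|_2^2\le\Lambda^2/\nu\le8\Lambda^2k^{-\alpha}$. Thus $r_{-i}=O(\Lambda^{2+2\beta/q}k^{-\alpha})$, which proves (2.6).

To obtain (3.2), note that the $a_u(x_j)$ are then incidence vectors of edges in a bipartite multigraph on $2u$ vertices. Any $4u$ edges contain a subgraph of minimum degree at least three, and hence a cycle of length $O(\log u)$. The alternating sum around this cycle vanishes. Repeat the argument above with $u=\lfloor k^{1-\alpha}\rfloor$, $N=4u$ and $\Lambda=O(\log u)$. □

**Proof of Theorem 2.** We have $\sum_{k\le n}\Psi(k)\le n\Psi(n)/(1-\alpha)$. Part (i) follows from this, (2.5) and Theorem 1. For (ii), apply Theorem 1 to the design $X_0,\dots,X_n$. Its $n+1$ leave-one-out values are exchangeable, and one of them is $r(X_0)$. □

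**Proof of Theorem 3.** For bounded $k$, use the estimator zero. For large $k$, every set of $k$ indices contains an $i$ with the $\nu$ disjoint predictions found above. Write them as $m(x_i)+b_l+\zeta_l$, where $|b_l|\le b_*$ and the $\zeta_l$ are independent and symmetric.

For a term $w_j\varepsilon_j$, the probability of exceeding $t$ in absolute value is at most $\sigma|w_j|/t$. Its second moment after truncation at $t$ is at most $2\sigma|w_j|t$. Chebyshev's inequality therefore gives $P(|\zeta_l|>t)\le3\sigma\Lambda/t$.

Put $\tau=12\sigma\Lambda$ and $\psi_\tau(y)=\max\{-\tau,\min(y,\tau)\}$. Since $P(|\zeta_l|\le\tau/2)\ge1/2$,

$$E\psi_\tau(\zeta_l-y)\le-y/2\qquad(0\le y\le\tau/2).$$

Let $\hat T$ be Huber's location estimate from the $\nu$ predictions, with score $\psi_\tau$, truncated to $[-\binom pqB,\binom pqB]$. Hoeffding's inequality gives

$$P\{|\hat T-m(x_i)|>t\}\le2\exp\{-\nu t^2/(32\tau^2)\}\qquad(2b_*\le t\le\tau/4).$$

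For large $k$, the error never exceeds $\tau/4$. Integration bounds the mean squared error by $4b_*^2+64\tau^2/\nu$, which is at most $\Psi(k)$ for suitable $C$. □

The lower bound rests on the following construction.

**Lemma 4.** *Let $p\ge3q$. There are $c_0,c_1>0$ such that, for every large integer $u$, one can find $N\ge u^q\exp(c_1\sqrt{\log u})$ disjoint boxes $G_1,\dots,G_N\subset[0,1]^p$ of positive volume and functions $m_1,\dots,m_N\in\mathcal C$ with*

$$m_i=c_0u^{-\beta}\ \text{ on }G_i,\qquad m_i=0\ \text{ on }G_j\quad(j\ne i).$$

*The components of each $m_i$ are compactly supported in $(0,1)^q$.*

**Proof.** Put $g=\lfloor c_2\sqrt{\log u}\rfloor$, $b=\lfloor2^{g/\beta}\rfloor$ and $D=b^q$. If $c_2>0$ is small, then $u^q\ge4(2D+1)^{2g}$ for large $u$.

Take three classes of $u^q$ vertices. An edge is a triple with one vertex from each class. Choose a maximal family of edges in which all degrees are at most $D$ and there is no cycle of length at most $2g+1$. Here a cycle is a cyclic alternating sequence of distinct vertices and distinct incident edges, with at least two edges.

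This family has $N\ge u^qD/2$ edges. Otherwise, more than half of each class would have degree below $D$. A ball of radius $2g$ contains at most $(2D+1)^{2g}$ vertices. We could therefore choose three such vertices, one from each class, at mutual distances greater than $2g$, and add the edge they form.

Fix an edge $e$ and its first vertex $v_1$. Measure distances from $v_1$ in the family with $e$ removed, and put

$$\phi(v)=(-1/2)^{{\rm dist}(v)}\,1\{{\rm dist}(v)\le g\},\qquad\Delta(e')=\sum_{v\in e'}\phi(v).$$

Since there are no short cycles, $\Delta(e)=1$. Suppose that the nearest vertex of an edge $e'\ne e$ is at distance $j\le g$. A second vertex of $e'$ at distance $j$ would give a cycle of length at most $2j+1$. Hence the other two are at distance $j+1$. It follows that $\Delta(e')=0$ if $j<g$, and that

$$|\Delta(e')|\le2^{-g}\le b^{-\beta}\qquad\text{for all }e'\ne e. \tag{6.8}$$

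Let $x^{(1)},x^{(2)},x^{(3)}$ be three disjoint groups of $q$ coordinates. Identify each vertex class with the $u^q$ equal subcubes of $[0,1]^q$. Call the concentric cube of half the side length the *core* of a cube. For every cube $Q$, let $\chi_Q$ be the translated and rescaled copy of a fixed smooth function which equals one on the core and is compactly supported in the interior.

Divide the core of each vertex in the first class into $D$ equal cubes, and assign distinct ones $Q(e')$ to its edges $e'$. Let $G_{e'}$ be the box on which $x^{(1)}$ lies in the core of $Q(e')$, while $x^{(2)}$ and $x^{(3)}$ lie in the cores of the other two vertices of $e'$. Define

$$m_e(x)=c_0u^{-\beta}\Big\{\sum_{j=1}^3\ \sum_{v\text{ in class }j}\phi(v)\chi_v(x^{(j)})-\sum_{e'\ne e}\Delta(e')\chi_{Q(e')}(x^{(1)})\Big\}.$$

This function has the required values on the boxes. A sum of disjoint bumps of width $t$ and heights $O(t^\beta)$ has bounded Hölder norm. The cubes $Q(e')$ have width $1/(2ub)$, so (6.8) shows that $m_e\in\mathcal C$ for a small constant $c_0$. □

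**Proof of Theorem 4.** We use Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2). If two functions in $\mathcal C$ differ by $\delta$ at $x$, and the Kullback–Leibler divergence between their data distributions is at most $\kappa$, then $R_n(x)\ge\delta^2e^{-\kappa}/16$.

Given a large $n$, let $u$ be the least integer such that $u^{2\beta+q}\exp(c_1\sqrt{\log u})\ge n$. In Lemma 4 we then have

$$n/N\le u^{2\beta},\qquad u^{-2\beta}\ge n^{-\alpha}\exp(c_3\sqrt{\log n}) \tag{6.9}$$

for some $c_3>0$. Distribute the design points among the boxes, with at most $\lceil n/N\rceil\le2u^{2\beta}$ in each. The divergence between $0$ and any $m_i$ is at most $c_0^2/\sigma^2$. The two-point bound proves (i).

For (ii), take weights $\lambda_j$ proportional to $j^{-2}$ for $j\ge j_0$, with $j_0$ large and $\sum_j\lambda_j=1$. Choose intervals $I_j\subset[0,1]$ of lengths $\lambda_j$ with disjoint interiors. Rescale the construction for sample size $2^j$ into $I_j^p$, multiplying its functions by $\lambda_j^\beta$ and extending their components by zero. These functions remain in $\mathcal C$ and vanish on the other cubes $I_l^p$.

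Give the boxes in $I_j^p$ equal probabilities, with total $\lambda_j$, and a constant density on each box. If $2^{j-1}<n\le2^j$, then (6.9) again bounds the divergences by a constant. On these boxes, $R_n(x)$ is therefore at least a constant times

$$\lambda_j^{2\beta}\,n^{-\alpha}\exp(c_3\sqrt{\log n}).$$

Since $\lambda_j$ is of order $(\log n)^{-2}$, (ii) follows with a smaller $c$. □
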